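# A Square-Root Law for Joint Caching and Recommendations in the Long Run

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender system can help a cache by drawing its $R$ recommendations from a window of the $K$ items that a user likes best. We ask what this freedom is worth over many rounds, when no item is recommended twice to the same user. Our model has fixed user rankings, windows of fixed size, and one cache that holds $C$ of $N$ unit-size items and can be refilled in every round. Each user then receives the items that an honest recommender would offer, with at most $K-R$ exceptions, so essentially only their timing changes. We determine the optimal worst-case hit ratio of the recommended items. The characterization is asymptotically exact for large $K-R$ and long horizons, up to an explicit hit ratio level. For $1\ll C\ll N$, this level is $1-1/e$ when $R=1$ and approaches one as $R$ grows. When the optimum is well above $C/N$ and well below one, it is asymptotic to $\sqrt{2(K-R)C/(RN)}$, whereas the one-round optimum is at most $KC/(RN)$. A cache schedule that knows nothing about the users attains it. For fixed $R$, small $C/N$ and long horizons, we also show that misses vanish once $(K-R)C/(RN)$ exceeds $\pi^2/6$. Finally, we charge for cache refills and find the exact worst-case backhaul load in a large-system limit in which the cache holds a vanishing fraction of the catalogue.

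**Index Terms**—content caching, recommender systems, fundamental limits, random assignment, small cells

## 1 Introduction

An edge cache is useful when many users ask for the same content while it is stored. Personalized recommendations scatter requests over the catalogue, but they also give the provider some control over those requests.

Chatzieleftheriou, Karaliopoulos and Koutsopoulos [1] turned this observation into the Joint Caching and Recommendations Problem (JCRP). Each user has a *recommendation window* of $K$ highly ranked items. The system recommends $R$ new items from the window and fills the cache so as to maximize the hit ratio. The window limits the distortion that the user suffers. Their analysis covers one round of interaction, and they leave its long-term behavior open.

*Motivation.* Repetition changes the problem. The cached items in a window are used up, while the items that were passed over stay there. If rankings are fixed, almost every item that enters a window is eventually recommended. The system can no longer change *what* users are offered, and a fixed cache placement gains nothing from the windows in the long run.

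The system can still change *when* an item is offered. Let $R=1$ and $K=2$, and suppose that a user ranks items $a,b,c,\dots$, of which only $a$ will be cached, in round 3. A one-round scheme sees no cached item and spends $a$ at once. A scheme that plans ahead recommends $b$, then $c$, and then $a$ from the cache. The $K-R$ spare places of the window act as a waiting room. We determine how much this waiting room is worth.

*Our Contributions.* We consider one cache, unit-size items, fixed rankings and windows of fixed size. Write $s=K-R$, $\sigma=s/R$ and $\gamma=C/N$.

- We find an explicit curve $\Phi(\sigma)$ that equals the optimal worst-case hit ratio, up to a factor that tends to one as $s$ and the horizon grow (Theorem 5.2). This holds for all $\sigma$ up to an explicit value. For $\gamma\ll\sigma\ll1/\gamma$, the curve obeys the *square-root law* $\Phi\sim\sqrt{2\sigma\gamma}$. A cache that rotates through the catalogue in random order attains it for every user, in expectation.
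- We show that the hit ratio of the CawR algorithm of [1], rerun in every round, is only linear in $\gamma$ in the worst case over long horizons (Proposition 5.1). The same holds for every scheme that skips items only in favor of cached ones.
- For fixed $R$, $\gamma\to0$ and long horizons, we prove that the hit ratio tends to one once $\sigma\gamma$ exceeds $\pi^2/6$ (Theorem 5.3). In a single round, no finite value of $\sigma\gamma$ suffices.
- We determine the worst-case backhaul load, refills included, in a limit with $n$ users and $n\ll C\ll N$ (Theorem 6.1). If every recommendation draws one request and $ns/N\to\mu$, the load per request is $1-\mu/2$ for $\mu\le1$ and $1/(2\mu)$ for $\mu\ge1$. The gain therefore depends on the *sum* of the spare places of all users.

Section 7 adds a constant-factor approximation algorithm for every instance, treats skewed demand, and states what remains open.

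## 2 System Model

### 2.1 Cache, Content, and Users

There are $n$ users and a catalogue of $N$ unit-size items. Time runs in rounds $t=1,\dots,T$. In round $t$ the cache holds a placement $\mathcal P_t$ of at most $C$ items, and it starts empty. As in [1], a placement is chosen once per round. We charge for changing it in Section 6.

Each user has a fixed ranking of the catalogue, known to the recommender. We call the $n$ rankings a *profile* and make no statistical assumption about them.

**TABLE 1. Notation Table**

| Notation | Context |
|---|---|
| $R$, $K$ | List length and window size |
| $s=K-R$, $\sigma=s/R$ | Slack, in items and in rounds |
| $\gamma=C/N$, $L=\lfloor N/C\rfloor$ | Relative cache size and its rounded inverse |
| $E^u_t$ | Items that enter the window of user $u$ in round $t$ |
| $Y_t$ | Mass of planned hits still pending after round $t$ |
| $J_k$ | One-round hit ratio of a random window of size $kR$ |
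| $\Phi$ | Long-run trade-off curve |

Throughout, $s\ge1$, $R\le C\le N/4$ and $RT+s\le N$.

### 2.2 Recommendation Windows over Many Rounds

**Assumption 2.1.** *In every round, each user is recommended $R$ items out of the $K$ best-ranked items that have not yet been recommended to that user.*

Let $E_0^u$ contain the items of ranks $1,\dots,s$ for user $u$. For $t\ge1$, let the *batch* $E_t^u$ contain those of ranks $s+R(t-1)+1,\dots,s+Rt$. By induction, the window in round $t$ consists of the items of $E^u_0\cup\dots\cup E^u_t$ that have not been recommended before. Exactly $s$ of them remain after the round.

We write $e(i)=t$ for $i\in E_t^u$ and omit $u$ when the user is clear. An item recommended in round $\tau$ has *delay* $\tau-e(i)$.

The honest recommender offers ranks $R(t-1)+1,\dots,Rt$ in round $t$. Under Assumption 2.1, the list of round $t$ is at least as good as this list shifted down by $s$ ranks. For $t=1$, this is the distortion guarantee of [1]. Moreover, the distortion does not accumulate: after any number of rounds, all but at most $s$ of the honest recommendations have been issued.

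### 2.3 The Impact of Recommendations on User Requests

A *schedule* specifies all placements and recommendations. A recommendation is a *hit* if its item is cached in that round. We let $H_u$ be the fraction of hits among the $RT$ recommendations of user $u$, and $H$ the average of $H_u$ over users. We write $H_{OPT}$ for the maximum of $H$ on a given profile, and $H^*$ for the infimum of $H_{OPT}$ over all populations and profiles.

This corresponds to the baseline model of [1], in which all recommended items attract equal demand. If a request follows the recommendations with probability $w$, they contribute $wH$ to the overall hit ratio. Under the random placements of Section 4, the other requests contribute $(1-w)\gamma$ in expectation.

## 3 The Long-Run Joint Caching and Recommendations Problem

Let $y_{it}$ indicate that item $i$ is cached in round $t$. Let $x^u_{it}$, defined for $\max\{e(i),1\}\le t\le T$, indicate a hit of user $u$ on item $i$ in round $t$. The problem is to maximize $\sum_{u,i,t}x^u_{it}$ over binary variables such that, for all users, items and rounds,

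$$\sum_i y_{it}\le C,\qquad x^u_{it}\le y_{it},\tag{1}$$

$$\sum_t x^u_{it}\le1,\qquad \sum_i x^u_{it}\le R,\tag{2}$$

$$Y^u_t:=\sum_{(i,\tau):\,e(i)\le t<\tau}x^u_{i\tau}\le s.\tag{3}$$

We say that the pairs $(i,\tau)$ in (3) are *pending* at $t$. For $t=0$, (3) follows from (2). A nonnegative, possibly fractional, vector $x^u$ that satisfies (2) and (3) is a *plan*. Its *mass* is the sum of its entries. The hits of any schedule form a plan, and the next proposition gives the converse.

**Proposition 3.1.** *Fix the placements and a user.*

*(a) If a plan is supported on pairs $(i,t)$ with $i\in\mathcal P_t$, then some feasible sequence of recommendations has at least as many hits as the plan has mass.*

*(b) Let $x\ge0$ satisfy (2). Set to zero every $x_{i\tau}$ with $\tau>e(i)$ and $Y_{e(i)}>s$. The result, which we call the trimmed vector, is a plan.*

**Proof.** (a) Consider a transportation problem in which each item of $E_0\cup\dots\cup E_T$ supplies one unit. Each round demands $R$ units, and a dummy round $T+1$ demands $s$. Item $i$ may serve rounds $\tau\ge e(i)$. The integral solutions are exactly the feasible recommendation sequences.

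Subtract the plan from the supplies and demands. The remaining supply of $E_0,\dots,E_t$ exceeds the remaining demand of rounds $1,\dots,t$ by $s-Y_t\ge0$. Serving the rounds in order therefore completes the plan to a fractional solution. The transportation polytope is integral, so some integral solution has at least as many hits.

(b) Among the surviving pairs that are pending at $t$, let $e^*$ be the latest entry round. All these pairs are also pending at $e^*$. Their mass is thus at most the original value of $Y_{e^*}$, which is at most $s$. □

### 3.1 An Upper Bound for Every Profile

Define

$$\hat J_k=\frac1{nRT}\sum_{t=1}^T\ \max_{|\mathcal P|\le C}\ \sum_u\min\Big\{R,\ \Big|\mathcal P\cap\bigcup_{e=\max\{1,t-k+1\}}^{t}E^u_e\Big|\Big\}.$$

This is the time average of the one-round optimum when each window consists of the last $k$ batches. If $R$ divides $s$, then $\hat J_1$ is the best hit ratio of the honest recommender over rounds $\sigma+1,\dots,\sigma+T$.

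**Proposition 3.2.** *For every profile and every integer $m\ge1$,*

$$H_{OPT}\le\frac1m\Big(\sigma+\sum_{k=1}^m\hat J_k\Big)+\frac\sigma T.\tag{4}$$

*In particular, $H_{OPT}\le\hat J_1+\sqrt{2\sigma\hat J_1}+\sigma/T$.*

**Proof.** Hits on $E_0^u$ contribute at most $\sigma/T$. For any other hit, with delay $d$, use

$$1\le\frac dm+\frac1m\sum_{k=1}^m\mathbf 1[d<k].\tag{5}$$

Only $s$ items wait after each round, so these delays sum to at most $sT$ per user. The hits with delay less than $k$ number at most $nRT\hat J_k$. Summing (5) proves (4).

We have $\hat J_k\le k\hat J_1$, because each batch appears in at most $k$ of the unions. The first term of (4) is therefore at most $\sigma/m+\hat J_1(m+1)/2$. Take $m=\lceil(2\sigma/\hat J_1)^{1/2}\rceil$. □

Thus the gain is at most of square-root order on every profile.

### 3.2 The Symmetric Profile and the Trade-Off Curve

In the *symmetric profile*, every ranking occurs equally often. For $kR\le N$, let $X_k$ be the number of items that a uniformly random $C$-set shares with a fixed set of $kR$ items. Put

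$$J_k=\frac{\mathbb E\min\{R,X_k\}}R,\qquad\delta_d=J_{d+1}-J_d,\qquad\sigma_m=\sum_{d<m}d\,\delta_d=\sum_{k=1}^m(J_m-J_k).$$

On the symmetric profile, $\hat J_k\le J_k$, and the one-round optimum is at most $K\gamma/R=(1+\sigma)\gamma$.

We define $\Phi$ as the piecewise linear curve through the points $(\sigma_m,J_m)$, $m=1,\dots,L$. Explicitly, for $\sigma\le\sigma_L$ choose $m\in\{1,\dots,L-1\}$ and $\lambda\in[0,1]$ with $\sigma=\sigma_m+\lambda m\delta_m$. Then

$$\Phi(\sigma)=J_m+\lambda\delta_m=\frac1m\Big(\sigma+\sum_{k=1}^mJ_k\Big).\tag{6}$$

For $\sigma>\sigma_L$, set $m=L-1$, $\lambda=1$ and $\Phi(\sigma)=J_L$. We call $m$ the *holding time* of $\sigma$.

**Proposition 3.3.** *We have $\gamma(1-(d+1)\gamma)\le\delta_d\le\gamma$ for $d<L$, and $m\gamma\le2\Phi(\sigma)$. For $\sigma\le\sigma_L$,*

$$\sqrt{2\sigma\gamma\,\big(1-\min\{\Phi(\sigma),\tfrac12\}\big)}\le\Phi(\sigma)\le\gamma+\sqrt{2\sigma\gamma}.\tag{7}$$

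*For all $\sigma$,*

$$\Phi(\sigma)\ge\min\{1-\gamma,\sqrt{2\sigma\gamma}\}-\frac1{2\sqrt R}.\tag{8}$$

**Proof.** Inspect the fixed items one at a time. The $j$th item raises the truncated count if it is cached and fewer than $R$ of its predecessors are. Given that it is cached, the expected number of cached predecessors is at most $(j-1)\gamma$. By Markov's inequality, the probability of a raise lies between $\gamma(1-(j-1)\gamma/R)$ and $\gamma$.

This gives the bounds on $\delta_d$, as well as $J_k\ge k\gamma(1-k\gamma/2)$. Since $m\gamma\le1$, we get $m\gamma/2\le J_m\le\Phi$. Substituting in (6),

$$\Phi\ge\frac\sigma m+\Big(1-\frac{m\gamma}2\Big)\frac{m\gamma}2\ge\sqrt{2\sigma\gamma(1-m\gamma/2)},$$

which proves the left side of (7). For the right side, apply (5) with any integer $m'\ge1$ in place of $m$. Sum it with weights $\delta_d$ for $d<m$ and $\lambda\delta_m$ for $d=m$. This yields $\Phi\le\sigma/m'+\gamma(m'+1)/2$, and we take $m'=\lceil\sqrt{2\sigma/\gamma}\rceil$.

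For $k\le L$, the hypergeometric variable $X_k$ satisfies $\operatorname{Var}X_k\le\mathbb EX_k\le R$. Hence

$$k\gamma-J_k=\frac{\mathbb E(X_k-R)^+}R\le\frac{\mathbb E|X_k-\mathbb EX_k|}{2R}\le\frac1{2\sqrt R}.$$

Inequality (8) follows from (6) if $\sigma\le\sigma_L$, and from $L\gamma>1-\gamma$ otherwise. □

Applying (7) at $\sigma_L$, where $\Phi=J_L\ge3/8$, shows that $\sigma_L\gamma\ge1/128$. Therefore

$$\Phi(\sigma)\sim\sqrt{2\sigma\gamma}\qquad\text{whenever }\gamma\ll\sigma\ll1/\gamma.$$

## 4 An Algorithm for the Long-Run Problem

### 4.1 Description of the Algorithm

The algorithm rotates the catalogue through the cache and lets each user wait for the items whose turn comes soon.

**Algorithm 1.** The Carousel Algorithm

**Input:** The rankings, $C$, $R$, $s$ and $T$.
**Output:** Placements and recommendations for all rounds.

*Step 1:* Assign the items to positions $0,\dots,N-1$ uniformly at random.

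*Step 2:* In round $t$, cache the items at positions $(t-1)C,\dots,tC-1$ modulo $N$.

*Step 3:* For each user, maximize the number of hits by solving the transportation problem of Proposition 3.1.

Each placement is a uniformly random $C$-set, and any $L$ consecutive placements are disjoint. In the *memoryless variant*, Steps 1 and 2 are replaced by drawing an independent uniformly random $C$-set in every round.

The origin of the square root is simple. Suppose that a user holds every item whose turn comes within $m$ rounds. About a fraction $m\gamma$ of the items qualify, and they wait $m/2$ rounds on average. They occupy about $Rm^2\gamma/2$ places. Setting this equal to $s$ gives $m\gamma=\sqrt{2\sigma\gamma}$. The proof in Section 5 must also deal with windows that overflow and with rounds in which more than $R$ items fall due.

### 4.2 Complexity of the Algorithm

Step 3 is an assignment problem with $RT+s$ items and takes $O((RT+s)^3)$ time per user. The placements use no information about the users. Users may therefore choose different slacks, and no user's choice affects anyone else.

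## 5 Properties and Performance Bounds of the Algorithm

### 5.1 Benchmark Schemes

On the symmetric profile, a fixed placement has $H\le\gamma(1+\sigma/T)$. Indeed, it contains on average at most $\gamma(RT+s)$ of the items that ever enter a user's window.

Changing the placement does not by itself give the square-root gain. Call a schedule *myopic* if, whenever it recommends an uncached item, it also recommends every better-ranked item of that window. The honest recommender is myopic. So is CawR [1, Algorithm 1] when it is rerun in every round, since it completes its lists in order of preference.

**Proposition 5.1.** *On the symmetric profile, every myopic schedule has $H\le(4\sigma+6)\gamma+\sigma/T$, whatever its placements.*

**Proof.** Hits on $E_0^u$ contribute at most $\sigma/T$. Let $D=\lceil2K/R\rceil\le2\sigma+3$. Call any other hit *early* if its delay is less than $D$, and *late* otherwise. By symmetry, early hits contribute at most $D\gamma$.

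Suppose that item $i$ is a late hit. It is passed over in the $D$ rounds that start at $e(i)$. These rounds contain at least $2K$ recommendations to that user. Fewer than $K$ of them concern items ranked above $i$, since all such items were in the window in round $e(i)$.

The remaining recommendations concern items ranked below $i$. They are hits because the schedule is myopic, and they are early because their items entered no sooner than $i$. Each late hit is thus associated with at least $K$ early hits. Each early hit is associated with at most $s<K$ late ones, since only $s$ items are passed over in its round. Late hits are therefore no more numerous than early ones. □

### 5.2 Worst-Case Optimality of the Carousel

**Theorem 5.2.** *Let $m$ be the holding time of $\sigma$, and let $T\ge2m$.*

*(a) For every profile and every user $u$, Algorithm 1 achieves*

$$\mathbb EH_u\ge\Phi(\sigma)\cdot\max\Big\{\frac1{896},\ 1-\frac mT-18s^{-1/3}\Big\}.$$

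*(b) If $\sigma\le\sigma_L$, then $H_{OPT}\le(1+m/T)\,\Phi(\sigma)$ on the symmetric profile.*

*Hence, for $\sigma\le\sigma_L$, we have $H^*=\Theta(\Phi(\sigma))$ for every $s\ge1$. Moreover, $H^*/\Phi(\sigma)\to1$ as $s\to\infty$ and $T/m\to\infty$, uniformly in the other parameters.*

**Proof.** Part (b) follows from (4) and (6), since $\hat J_k\le J_k$ and $\sigma\le m\Phi$. For part (a), we construct a plan and apply Proposition 3.1.

*The plan.* Fix $q\in(0,1)$. Put $p_0=1$, $p_d=q$ for $1\le d<m$, and $p_m=q\lambda$.

The *candidates* of round $\tau\le T$ are the items $i\in\mathcal P_\tau$ with $\max\{1,\tau-m\}\le e(i)\le\tau$. Since $m+1\le L$, no item is a candidate twice. In each round, *select* the $R$ worst-ranked candidates, or all of them if there are fewer. These are the candidates that entered most recently. Set $x_{i\tau}=p_{\tau-e(i)}$ for the selected items and zero elsewhere. This vector satisfies (2).

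For $k\le\min\{m+1,\tau\}$, the number of items selected in round $\tau$ with delay less than $k$ is distributed as $\min\{R,X_k\}$. The expected number with delay $d$ is thus $R\delta_d$ whenever $d\le\min\{m,\tau-1\}$. It follows that each round $\tau>m$ has expected mass at least $qR\Phi$, and that

$$\mathbb EY_t\le R\sum_{d=1}^m d\,p_d\,\delta_d\le qs.\tag{9}$$

Now trim the vector. Define

$$a=R\gamma\sum_{d=1}^mp_d,\qquad b=R\gamma\sum_{d=1}^md\,p_d,\qquad\rho=\max\Pr[Y_t>s\mid i\in\mathcal P_{t+d}],$$

where the maximum is over $t\ge1$, $i\in E_t$ and $1\le d\le\min\{m,T-t\}$. The expected mass trimmed from one batch is at most $a\rho$. Proposition 3.1 gives

$$\mathbb EH_u\ge q\Big(1-\frac mT\Big)\Phi-\frac{a\rho}R.\tag{10}$$

*Bounds on $a$ and $b$.* We claim that

$$a\le2qR\Phi,\qquad ma\le2b,\qquad b\le20qs.\tag{11}$$

The first inequality follows from $m\gamma\le2\Phi$. The second follows from $\sum_{d\ge1}p_d=q(m-1+\lambda)$ and $\sum_d dp_d=qm(m-1+2\lambda)/2$.

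For the third, let $d_0=\lfloor L/2\rfloor-1\ge1$. By Proposition 3.3, $\delta_d\ge\gamma/2$ for $d\le d_0$. So (9) gives $R\gamma\sum_{d\le\min\{m,d_0\}}dp_d\le2qs$, which settles the case $m\le d_0$. Otherwise $d_0<m\le2d_0+2$, and

$$\sum_{d\le m}dp_d\le q(d_0+1)(2d_0+3)\le10\sum_{d\le d_0}dp_d.$$

*The bound for every $s$.* Given $i\in\mathcal P_{t+d}$, any other item lies in any given placement with probability at most $C/(N-1)\le4\gamma/3$. At most $Rd'$ pairs with delay $d'$ are pending at $t$. The conditional mean of $Y_t$ is therefore at most $q+4b/3\le28qs$, and Markov's inequality gives $\rho\le28q$. By (10) and (11), $\mathbb EH_u\ge(q/2-56q^2)\Phi$. Choosing $q=1/224$ yields $\Phi/896$.

*The bound for large $s$.* The variable $Y_t$ is determined by the candidates of rounds $t+1,\dots,t+m$. Let $Z$ be their number. Then $\mathbb EZ\le m(m+1)R\gamma\le4mR\Phi$.

Exchange the positions of two items. The placements of these rounds are disjoint, so at most two of them change. In each, at most one candidate leaves and at most one joins. Hence at most one selected item leaves and at most one joins. Thus $Y_t$ changes by at most 2. It does not change at all unless one of the two items is a candidate of these rounds before or after the exchange.

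The random transposition walk on permutations of $N$ elements has spectral gap $2/N$ [2]. Equivalently, every function $f$ of a uniformly random permutation satisfies

$$\operatorname{Var}f\le\frac1{2N}\sum_{i<j}\mathbb E\big(f-f^{ij}\big)^2,$$

where $f^{ij}$ is the value after exchanging $i$ and $j$. Consequently,

$$\operatorname{Var}Y_t\le\frac1{2N}\cdot4\cdot2(N-1)\,\mathbb EZ\le16mR\Phi.$$

Exchanging $i$ into a uniformly chosen position of $\mathcal P_{t+d}$ turns the uniform order into the order conditioned on $i\in\mathcal P_{t+d}$. Hence $\rho\le\max_t\Pr[Y_t>s-2]$.

We may assume $s>18^3$, since otherwise the second bound in (a) is trivial. Take $q=1-12s^{-1/3}$, so that $s-2-qs\ge11s^{2/3}$. Chebyshev's inequality, (9) and (11) give

$$\frac{a\rho}R\le\frac{16\,ma\,\Phi}{121\,s^{4/3}}\le\frac{640}{121}s^{-1/3}\Phi\le6s^{-1/3}\Phi.$$

Substituting in (10) completes the proof. □

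The exact range of Theorem 5.2 extends to the hit ratio $J_L\ge1-\gamma-1/(2\sqrt R)$. For fixed $R$ and $1\ll C\ll N$, the Poisson approximation gives $J_L\to1-e^{-R}R^R/R!$. This is about $0.63$, $0.78$ and $0.87$ for $R=1$, $3$ and $10$.

The theorem also applies to a single spare place. With $R=1$, $K=2$ and $T\ge2L$, the worst-case optimum is of order $\sqrt\gamma$, while myopic schedules obtain $O(\gamma)$.

### 5.3 Vanishing Misses at a Finite Value of $\sigma\gamma$

Let $R$ be fixed, $1\ll C\ll N$, and $\sigma\gamma\to\kappa$. In one round of the symmetric profile, a fraction tending to $e^{-R\kappa}$ of the windows contains no cached item. In the long run, this obstacle disappears at a finite $\kappa$.

We use Aldous's theorem [3]. Give the edges of the complete bipartite graph with $n'$ vertices on each side independent exponential lengths of mean $n'$. Then the expected length of a shortest perfect matching is $(\pi^2/6+o(1))n'$.

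**Theorem 5.3.** *Fix $R$, and let $\gamma\to0$, $\gamma T\to\infty$ and $\sigma\gamma\to\kappa<\infty$.*

*(a) If $\kappa>\pi^2/6$, the memoryless variant achieves $\mathbb EH_u\to1$, uniformly over profiles and users.*

*(b) If $\kappa<(R+1)/(2R)$, then $\limsup H^*<1$.*

**Proof.** (a) Fix $\varepsilon>0$ with $\pi^2/6+2\varepsilon<\kappa$, and let $\theta$ be a large multiple of $\varepsilon$.

*Two graphs with the same local limit.* Fix a user, and give each round $R$ slots. Whenever $e(i)\ge1$, $i\in\mathcal P_\tau$ and $0\le(\tau-e(i))\gamma<\theta$, join item $i$ to a uniformly random slot of round $\tau$. The *length* of this edge is the least multiple of $\varepsilon$ that exceeds $(\tau-e(i))\gamma$. A fractional matching of this graph $\mathcal G$ gives a vector that satisfies (2).

Form a second graph $\mathcal G'$ from Aldous's model by keeping the edges shorter than $\theta$ and rounding their lengths in the same way.

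In both graphs, neighborhoods of fixed radius converge in total variation to those of the same random tree. In this tree, each vertex has an independent Poisson($\varepsilon$) number of children at each length $\varepsilon,2\varepsilon,\dots,\theta$.

To check this for $\mathcal G$, note that $C\ge\gamma T\to\infty$. Exploring a bounded number of vertices inspects $O(1/\gamma)=o(N)$ item–slot pairs. For each explored vertex and each length, there are $(1+o(1))R\varepsilon/\gamma$ such pairs. Apart from boundedly many, each is an edge with conditional probability $(1+o(1))\gamma/R$. The probability of meeting an already discovered vertex is $o(1)$. This holds uniformly for roots outside $O(1/\gamma)=o(T)$ rounds at the two ends of the horizon. Exploring from two distinct roots shows that their neighborhoods are asymptotically independent.

*A local rule.* Give an edge $\alpha$ of length $\ell_\alpha$ the weight $\theta-\ell_\alpha$. Write $x(v)$ for the mass at vertex $v$. On vectors with entries in $[0,1]$, consider the concave function

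$$F(x)=\sum_\alpha(\theta-\ell_\alpha)x_\alpha-\theta\sum_v(x(v)-1)^+.$$

Run $r$ steps of projected supergradient ascent from zero, with step size $1/(2\theta\sqrt r)$, treating a penalty as active when $x(v)>1$. Each coordinate of the supergradient has absolute value at most $2\theta$. By the standard subgradient bound, the average iterate is within $2\theta M/\sqrt r$ of the maximum of $F$, where $M$ is the number of edges.

Divide the entry of each edge $vv'$ by $\max\{1,x(v),x(v')\}$. This removes mass at most $\sum_v(x(v)-1)^+$. We obtain a fractional matching whose weight is at least the maximum matching weight minus $2\theta M/\sqrt r$. Its entries at a vertex depend only on a neighborhood of radius $O(r)$. Choose $r$ with $2\theta^2/\sqrt r\le\varepsilon$.

Apply this rule to the limit tree. Let $h\le1$ be the expected mass at the root, and $\bar\ell$ the expected length-weighted mass there. The graph $\mathcal G'$ has at most $\theta n'$ edges in expectation. By Aldous's theorem, it has a matching of expected weight at least $(\theta-\pi^2/6-\varepsilon-o(1))n'$. Passing to the limit gives $\theta h-\bar\ell\ge\theta-\pi^2/6-2\varepsilon$. Therefore

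$$\bar\ell<\kappa\qquad\text{and}\qquad h\ge1-\kappa/\theta.$$

*The window constraint.* Apply the same rule to $\mathcal G$. An item $i$ with $e(i)\le t$ contributes to $Y_t$ at most its mass on edges longer than $(t-e(i))\gamma$. Let $Y_t'$ be the sum of these bounds.

It has $O(1/\gamma)$ terms, which lie in $[0,1]$ and are local. Away from the ends of the horizon, their pairwise covariances tend to zero uniformly, and $\gamma\,\mathbb EY'_t/R\to\bar\ell$. So $\gamma Y'_t/R\to\bar\ell$ in probability. Since $\gamma s/R\to\kappa>\bar\ell$, we get $\Pr[Y_t>s]\to0$.

Trimming thus removes expected mass $o(RT)$. Proposition 3.1 gives $\liminf\mathbb EH_u\ge1-\kappa/\theta$, and $\theta$ was arbitrary.

(b) Apply (4) to the symmetric profile with $m=\lceil z/\gamma\rceil$, for a fixed $z$. The Poisson approximation gives

$$\limsup H^*\le1-\frac1z\Big(\int_0^z\frac{\mathbb E\,(R-\mathrm{Poisson}(Rv))^+}R\,dv-\kappa\Big).$$

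As $z\to\infty$, the integral tends to $R^{-2}\sum_{j=1}^Rj=(R+1)/(2R)$. The right side is therefore less than one for some $z$. □

Table 2 evaluates these results for $R=1$. In the limit of Theorem 5.3, the curve (6) becomes $\kappa=\Phi+(1-\Phi)\ln(1-\Phi)$ for $\kappa\le1-2/e$. The entries are limiting values, not simulations.

**TABLE 2. Optimal Hit Ratios on the Symmetric Profile, $R=1$**

| $\kappa=(K-1)C/N$ | 0.01 | 0.10 | 0.25 | 1.70 |
|---|---|---|---|---|
| One round, $1-e^{-\kappa}$ | 0.010 | 0.095 | 0.221 | 0.817 |
| Long run | 0.138 | 0.412 | 0.618 | 1 |

## 6 Evaluation of the Backhaul Load

A rotating cache consumes backhaul capacity, and a cell has only finitely many users who share that cost. We now account for both facts.

Suppose that a recommendation draws $1/\nu$ requests on average, for an integer $\nu\ge1$. Each cache insertion costs one download, as does each request for an uncached item. The load per recommendation-driven request is

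$$\Lambda=1-H+\frac{\nu}{nRT}\sum_{t=1}^T|\mathcal P_t\setminus\mathcal P_{t-1}|.$$

Let $\Lambda^*$ be the maximum, over profiles of $n$ users, of the minimum load of a schedule.

**Theorem 6.1.** *Fix $R$ and $\nu$. Let $n,s\to\infty$ with $ns/(\nu N)\to\mu\in(0,\infty)$. Suppose that $n\ll C\ll N$ and $s\ll T\ll N$, where $\ll$ means that the ratio tends to zero. Then*

$$\Lambda^*\longrightarrow\begin{cases}1-\mu/2,&\mu\le1,\\[2pt]1/(2\mu),&\mu\ge1.\end{cases}$$

*A carousel whose placements do not depend on the profile attains this limit in expectation.*

**Proof.** Put $h=\min\{\mu,1\}$. The claimed limit equals both $1-h+h^2/(2\mu)$ and $(h/\mu)(1-h/2)$.

*Achievability.* Group the rounds into frames of length $D$. Run Algorithm 1 on the frames, with

$$R'=RD,\qquad s'=s-R(D-1),\qquad C'=\Big\lceil\frac{h^2NRD}{2s}\Big\rceil,\qquad T'=\lfloor T/D\rfloor.$$

We have $C'=\Theta(nD)$. Let $D\to\infty$ slowly enough that $D=o(s)$ and $C'\le C$. Eventually $R'\le C'\le N/4$.

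The items recommended in frame $j$ have rank at most $R'j+s'=R((j-1)D+1)+s$. They are all available in the first round of the frame, so we can issue them $R$ per round. The fewer than $D$ leftover rounds are negligible.

For the new parameters, $2\sigma'\gamma'\to h^2$, $\gamma'\to0$ and $R'\to\infty$. The holding time is less than $1/\gamma'=O(s/D)=o(T')$. Theorem 5.2(a) and (8) give $\mathbb EH\ge h-o(1)$. There are at most $C'T'$ insertions, and $\nu C'T'/(nRT)\to h^2/(2\mu)$.

*Converse.* We build a profile in which an item is not offered to anyone else until the users who received it have had to empty most of their windows.

Form $g=\min\{\lfloor n/\nu\rfloor,\lfloor N/s\rfloor\}$ groups of $\nu$ users. The members of a group share one ranking, and any remaining users have arbitrary rankings. Then $g\to\infty$ and $gs/N\to h$. Set

$$Q=\Big\lfloor(1-\varepsilon)\frac{2N}{gR}\Big\rfloor,\qquad G=\lfloor\varepsilon Q/4\rfloor.$$

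Here $Q=\Theta(s)$. Let $\varepsilon\to0$ slowly enough that $G\to\infty$ and

$$C+Rg+N/g+RT+s=o(\varepsilon N).$$

Group $v\in\{0,\dots,g-1\}$ has *checkpoints* at the rounds $\lceil(j+v/g)Q\rceil$, $j\in\mathbb Z$. Suppose that an item enters the group's window in round $e\ge1$, and let $c$ be the group's first checkpoint at or after $e$. We *lock* the item during rounds $e,\dots,c+G$.

Choose each $E_0$ arbitrarily. Then fill the batches in order of time, always taking an item that is not currently locked and is not yet in that group's ranking. The ranks beyond $RT+s$ are filled arbitrarily.

We check that such an item always exists. A lock of group $v$ is in force in round $t$ only if it began after the group's last checkpoint at or before $t-G-1$. Measure the distance from $t-G-1$ back to the nearest point $(j+v/g)Q$. Over the $g$ groups, these distances lie in $[0,Q)$ and are spaced $Q/g$ apart. They sum to at most $Q(g+1)/2$. The number of locks in force is therefore at most

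$$R\Big(g(G+1)+\frac{Q(g+1)}2\Big)\le\Big(1-\frac\varepsilon2\Big)N+Rg+\frac Ng<N-RT-s.$$

Now fix any schedule. For a lock with entry round $e$ and checkpoint $c$, call a recommendation of its item to a member of its group *timely* if it occurs in $[e,c]$. Between consecutive checkpoints, $RQ$ items enter each member's window, and at most $s$ of them remain afterwards. There are thus at least $\nu g(RQ-s)(T/Q-2)$ timely recommendations. Each lock has at most $\nu$ of them.

Associate with each lock the interval $[e-G,c]$. For a given item, these intervals are disjoint, because its locks are. One of three cases holds for each lock:

(c1) The item is inserted during the interval.

(c2) It is not inserted during the interval, and all timely recommendations of the lock are misses.

(c3) It is not inserted during the interval, and some timely recommendation is a hit.

The quantity $nRT\Lambda$ counts one for each miss and $\nu$ for each insertion. In cases (c1) and (c2), the lock contributes at least its number of timely recommendations. In case (c3), the item occupies the cache in all rounds $e-G,\dots,e$. This can happen for at most $CT/G$ locks. Hence

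$$\Lambda\ge\frac{\nu g}n\Big[\Big(1-\frac s{RQ}\Big)\Big(1-\frac{2Q}T\Big)-\frac C{gRG}\Big].$$

Finally, $\nu g/n\to h/\mu$, $s/(RQ)\to h/2$, $Q=o(T)$ and $gRG=\Theta(\varepsilon N)$. The right side tends to $(h/\mu)(1-h/2)$. □

The same construction, with no slack and $g=\lfloor n/\nu\rfloor$, shows that the worst-case load of the honest recommender tends to one. The entire saving in Theorem 6.1 is therefore due to the windows. For $\mu\ge1$, the total number of downloads per round is asymptotic to $NR/(2s)$, which does not depend on the number of users.

## 7 Model Extensions and Future Work

### 7.1 Adapting the Cache to a Given Profile

The carousel is optimal for the worst profile, but other profiles may allow more.

**Proposition 7.1.** *A randomized polynomial-time algorithm achieves $\mathbb EH\ge H_{LP}/12\ge H_{OPT}/12$ on every profile. Here $nRT\,H_{LP}$ is the optimum of (1)–(3) with variables in $[0,1]$.*

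**Proof.** Solve the linear program. Independently for each round, draw a placement of at most $C$ items with marginals $y_{it}$ and pairwise nonpositive correlations. Dependent rounding [4] provides such a placement.

For each user, activate each pair $(i,t)$ with $i\in\mathcal P_t$ independently with probability $x_{it}/(6y_{it})$. Given that one pair is active, any other pair $(j,\tau)$ is active with probability at most $x_{j\tau}/6$. Discard an active pair $(i,t)$ if any of the following holds:

- another active pair has item $i$;
- at least $R$ other active pairs have round $t$;
- at least $s$ other active pairs are pending at $e(i)$.

By (2), (3) and Markov's inequality, each event has conditional probability at most $1/6$. Each pair thus survives with probability at least $x_{it}/12$. The survivors satisfy (2), and they satisfy (3) by the argument of Proposition 3.1(b). Proposition 3.1(a) completes the proof. □

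### 7.2 Skewed Demand

The gain is not confined to uniform popularity.

**Proposition 7.2.** *Let $A$ be a set of $mC$ items, for an integer $m$ with $\max\{1,\sigma\}\le m\le T/4$, and put $f=\sigma/m$. Suppose that:*

*(i) any $j$ consecutive batches of any user contain between $fRj-1$ and $fRj+1$ items of $A$;*

*(ii) in each round, each item outside $A$ enters at most a fraction $fR/|A|$ of the windows.*

*Then $f/48\le H_{OPT}\le4f$.*

**Proof.** Note that $fRT\ge4s\ge4$. Hits on $E^u_0$ contribute at most $f/4$, and other hits on $A$ at most $5f/4$. Outside $A$, hits with delay at least $m$ contribute at most $\sigma/m=f$. By (ii), those with smaller delay contribute at most $mCf/|A|=f$. This proves the upper bound.

For the lower bound, set $y_{it}=1/m$ for $i\in A$. Set $x_{it}=1/(2m)$ for $i\in A$, $1\le e(i)\le T-m$ and $e(i)\le t<e(i)+m$. By (i), each round has mass at most $(fRm+1)/(2m)\le R$, and $Y_t\le(s+1)/2\le s$. Each user has mass at least $(fR(T-m)-1)/2\ge fRT/4$. Now apply Proposition 7.1. □

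For example, suppose that the $j$ most popular items have share $(j/N)^{1-\alpha}$, as under a Zipf law with $0\le\alpha<1$. Let $A$ be the set of most popular items whose share is $f=\sigma C/|A|$. Then $f=(\sigma\gamma)^{(1-\alpha)/(2-\alpha)}$. When the hypotheses of Proposition 7.2 hold, this is the order of the optimal hit ratio. Keeping the $C$ most popular items gives about $\gamma^{1-\alpha}$.

### 7.3 Future Work

We have not determined the exact curve for fixed $R$ and $\sigma>\sigma_L$. In particular, Theorem 5.3 locates the threshold for vanishing misses only between $(R+1)/(2R)$ and $\pi^2/6$. The constants in Theorem 5.2 are not optimized, and for windows of moderate size the theorem gives only the order of the optimum. The exact backhaul load for a cache that holds a constant fraction of the catalogue is also open.

Our model fixes the window size and measures distortion against the honest list of the same round. It allows a highly ranked item to wait for many rounds. A deadline on each item would define a different problem, as would rankings that drift or users whose trust responds to delays.

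## 8 Related Work

The recommendation window and the JCRP are due to [1]. Krishnappa et al. [5] reorder related-video lists in favor of cached content, and Sermpezis et al. [6] study soft cache hits. Tsigkari and Spyropoulos [7] give an approximation algorithm for joint caching and recommendations in cache networks. These works exploit a given or once-chosen placement. Giannakas et al. [8], [9] optimize recommendations over long sessions in a Markov model with given content costs. Their gains come from shifting long-run demand towards cheap items, which Assumption 2.1 rules out.

Closest in spirit is SILC, by Masood et al. [10]. This system reorders recommended short videos within each manifest file so that users fetch common videos at about the same time. Gao et al. [11] optimize video order and transmission schedules to reduce delivery cost in peer-to-peer CDNs. The idea of aligning users in time is thus not ours. Our contribution is to determine its limits under recommendation windows, with matching bounds.

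Song and Fragouli [12] trade bandwidth against the rank of the delivered item in a one-shot broadcast problem, and also use the profile of all rankings as a worst case. Cyclic delivery goes back to teletext and broadcast disks [13], [14]. The square-root rule of [13] concerns how often to send each item and is a different statement from ours. A window acts as a reordering buffer in the sense of [15], and the count of delays in Proposition 3.2 is a form of Little's law [16]. The dependence on $ns/N$ in Theorem 6.1 resembles the global gain of coded caching [17], although it needs neither coding nor storage at the users.

The proof of Theorem 5.3 combines Aldous's theorem [3] with truncated edge weights, as in [18], and with the known principle that near-optimal matchings can be computed locally [19]. The rounding in Proposition 7.1 follows the contention resolution approach of [20].

## 9 Conclusions

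With fixed rankings and no repeated recommendations, a window of fixed size cannot change what a user is offered in the long run. It can change the timing, and for small caches this is worth much more than the one-round analysis suggests. The worst-case hit ratio follows a square-root law where myopic schemes follow a linear one, and a randomly ordered carousel attains it asymptotically. In the regime of Theorem 6.1, the gain survives the cost of refilling the cache and grows with the number of users.
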